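\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}_0}
\newcommand{\cQ}{\mathcal{Q}_0}
\newcommand{\cI}{\mathcal{I}_0}
\newcommand{\train}{\mathrm{tr}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}

\title{\bf Worst-Case Optimality of Boosted Control Functions:\\
A short proof for arbitrary noise distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

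\begin{document}
\maketitle

\begin{abstract}
Under hidden confounding, a shift in exogenous variables can change the regression function. Gnecco, Peters, Engelke and Pfister showed that their boosted control function (BCF) minimizes the worst-case squared error over such shifts, provided that the shifts satisfy a heterogeneity condition. They verified this condition for Gaussian shifts by two separate arguments, one for Gaussian noise and one for a bounded control function with absolutely continuous noise. This work simplifies both steps. The optimality theorem follows, at full strength, from completing a square. The heterogeneity condition follows from one inequality, obtained by exchanging two copies of the noise and using $2ab\le a^2+b^2$. This replaces several pages of calculations and removes the restrictions on the noise: a finite second moment of the outcome error suffices.
\end{abstract}

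\section{Introduction}

A prediction function is often used under conditions that differ from those it was trained on. Causal models describe such changes as interventions, and they suggest using predictors that are invariant under these interventions. For several classes of models, invariant predictors are known to be worst-case optimal once the interventions are strong enough \citep{rojas2018,rothenhausler2021,christiansen2022}.

\citet{gnecco2023} establish such a result for confounded models whose structural function may be nonlinear and unidentified. Starting from the control function approach \citep{newey1999}, they define the boosted control function (BCF). Their main result, Theorem~15, says that the BCF is worst-case optimal under a heterogeneity condition. It is proved by an $\varepsilon$--$\delta$ comparison with the regression function, in which a cross term is bounded by the Cauchy--Schwarz inequality. Most of the work behind the guarantee lies in their Proposition~14, which verifies the heterogeneity condition for Gaussian shifts in two cases. The first, with a bounded control function and a noise density, uses a trigonometric change of variables, credited to A.~M.~Christgau, and limits of ratios of integrals (their Lemma~17). The second, with Gaussian noise, uses explicit conditional means and the limit of a block matrix inverse (their Lemma~18).

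We are not aware of another proof of this guarantee. Among recent works, \citet{holovchak2026} obtain predictors with invariant residuals when the first stage is nonlinear, and \citet{kuehne2026} give conditions for the worst-case optimality of predictors based on an invariant subset of the covariates.

In this work, we prove both the theorem and the proposition directly from the model equations. For the theorem, an exact identity replaces the approximation argument. The larger simplification concerns the proposition. We draw the noise twice, keeping fixed the part of the covariates that shifts cannot move, and exchange the two draws. This bounds the possible improvement over the BCF by an average total variation distance between two translates of the shift distribution. That distance vanishes as the shifts spread out. The argument needs no case distinction, and it never computes a conditional density or a regression function. It applies to every noise distribution allowed by the model, and to dilations of any shift distribution with a density.

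The ideas have several precedents. Like the original proof, ours follows the classical principle that a rule with constant risk is minimax if that risk is a limit of Bayes risks. The use of increasingly flat priors in location problems is also classical \citep{girshick1951,lehmann1998}. A special case of our risk identity, for the training distribution and its regression function, is Proposition~13 of \citet{gnecco2023}. Symmetrizing over an exchangeable pair is a standard device \citep{stein1986}, and the resulting inequality is a weighted, conditional relative of the bound on contraction coefficients by Dobrushin's total variation coefficient \citep{cohen1993}. In one dimension, an $L^1$ form of the limit that we need follows from \citet{bryc1992}. None of these results is invoked in our proofs.

\section{Simultaneous Equation Models and the BCF}

We work in the model of \citet[Setting~1]{gnecco2023}. Their centering conditions and their moment conditions on $V$, $Z$ and $f_0(X)$ are not needed, so we leave them out. All functions are Borel measurable.

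\begin{setting}[Shifts in the exogenous variable]\label{set:model}
Fix a function $f_0:\R^p\to\R$, a matrix $M_0\in\R^{p\times r}$ and a distribution $\Lambda_0$ of $(U,V)\in\R\times\R^p$ with $\E[U^2]<\infty$. For any distribution $Q$ on $\R^r$, let $P_Q$ be the distribution of $(U,V,X,Y,Z)$ given by
\[
X=M_0Z+V,\qquad Y=f_0(X)+U,\qquad ((U,V),Z)\sim\Lambda_0\otimes Q.
\]
Fix a set $\cQ$ of distributions on $\R^r$, put $\cP\coloneqq\{P_Q\mid Q\in\cQ\}$, and let $P_\train\in\cP$ be the training distribution.
\end{setting}

The risk of $f:\R^p\to\R$ under $P$ is $\risk(P,f)\coloneqq\E_P[(Y-f(X))^2]\in[0,\infty]$. We call $f$ \emph{invariant} if $Y-f(X)$ has the same distribution under all $P\in\cP$. Given a class $\cF$ of candidate functions, $\cI$ denotes the set of its invariant members.

Let the columns of $R$ form an orthonormal basis of $\ker(M_0^\top)$, with $R\coloneqq0\in\R^{p\times1}$ if this space is trivial. In either case
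\begin{equation}\label{eq:W}
\ker(R^\top)=\operatorname{im}(M_0),\qquad\text{and hence}\qquad W\coloneqq R^\top X=R^\top V.
\end{equation}
The distribution of $(U,V,W)$ therefore does not depend on $Q$, and we drop the subscript from expectations that involve only these variables.

\begin{definition}[Boosted control function]\label{def:bcf}
Let $\gamma_0(V)\coloneqq\E[U\mid V]$, and fix a real-valued function $m$ with $m(W)=\E[\gamma_0(V)\mid W]=\E[U\mid W]$. The \emph{BCF} is
\[
f_\star(x)\coloneqq f_0(x)+m(R^\top x),\qquad x\in\R^p.
\]
A \emph{version} of the BCF is a function $\tilde f$ with $\tilde f(X)=f_\star(X)$, $P_\train$-almost surely.
\end{definition}

\citet{gnecco2023} specify the BCF up to a training null set. Their Assumption~2, restated next, makes the choice of a version within $\cF$ immaterial.

\begin{assumption}[Extrapolation]\label{ass:F}
If two members of $\cF$ agree at $X$ almost surely under $P_\train$, then they do so under every $P\in\cP$.
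\end{assumption}

\section{Guarantees for Distribution Generalization}

Write $\xi\coloneqq U-m(W)$ and $\sigma^2\coloneqq\E[\xi^2]<\infty$. For $P=P_Q$, define
\[
\Delta(P)\coloneqq\E_P\Big[\big(\E_P[\gamma_0(V)\mid X]-\E_P[\gamma_0(V)\mid R^\top X]\big)^2\Big].
\]
No predictor can improve on the BCF under $P$ by more than this amount.

\begin{proposition}[Risk comparison]\label{prop:risk}
In Setting~\ref{set:model}, the BCF is invariant. Moreover, for every distribution $Q$ on $\R^r$, with $P=P_Q$, and for every $f:\R^p\to\R$,
\begin{gather}
\Delta(P)=\E_P\big[\E_P[\xi\mid X]^2\big]\le\sigma^2,\label{eq:delta}\\
\risk(P,f_\star)=\sigma^2,\qquad \risk(P,f)\ge\sigma^2-\Delta(P).\label{eq:risk}
\end{gather}
\end{proposition}

The proof is in Appendix~\ref{app:risk}. The heterogeneity condition of \citet[Assumption~5]{gnecco2023} asks that the possible improvement be arbitrarily small for some admissible shifts.

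\begin{assumption}[Heterogeneity]\label{ass:het}
It holds that $\inf_{P\in\cP}\Delta(P)=0$.
\end{assumption}

\subsection{Verifying Heterogeneity}\label{sec:het}

Draw $W$, and then draw $(U,V)$ and $(U',V')$ independently from the conditional distribution of the noise given $W$. The two pairs are exchangeable, each has distribution $\Lambda_0$, and $R^\top V=R^\top V'=W$ almost surely. For $Z\sim Q$ and $v\in\R^p$, let $\mu_v$ be the distribution of $M_0Z+v$. We write $\tv(\mu,\nu)\coloneqq\sup_A|\mu(A)-\nu(A)|$ for the total variation distance. The next result says that $\Delta$ is small whenever the covariates can hardly tell the two draws apart.

\begin{proposition}[Diffuse shifts are heterogeneous]\label{prop:het}
In Setting~\ref{set:model}, every distribution $Q$ on $\R^r$ satisfies
\begin{equation}\label{eq:pair}
\Delta(P_Q)\le\E\big[(U-U')^2\,\tv(\mu_V,\mu_{V'})\big].
\end{equation}
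If $Z_1\in\R^r$ has a Lebesgue density and $Q_k$ is the distribution of $kZ_1$, then $\Delta(P_{Q_k})\to0$ as $k\to\infty$. In particular, Assumption~\ref{ass:het} holds whenever $N(0,k^2I_r)\in\cQ$ for all $k\in\N$.
\end{proposition}

The proof is in Appendix~\ref{app:het}. Since $\Lambda_0$ is not restricted further, this contains both cases of Proposition~14 of \citet{gnecco2023}. It also covers discrete or singular $V$, and unbounded control functions under non-Gaussian noise.

\subsection{Worst-Case Optimality}

\begin{theorem}\label{thm:main}
In Setting~\ref{set:model}, suppose that Assumption~\ref{ass:het} holds. Then, for every $f:\R^p\to\R$,
\begin{equation}\label{eq:main}
\sup_{P\in\cP}\risk(P,f)\ge\sigma^2=\sup_{P\in\cP}\risk(P,f_\star).
\end{equation}
Moreover, for every class $\cF$ and every version $\tilde f\in\cI$ of the BCF,
\begin{equation}\label{eq:minimax}
\sup_{P\in\cP}\risk(P,\tilde f)=\inf_{f\in\cF}\sup_{P\in\cP}\risk(P,f)=\sigma^2.
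\end{equation}
If $f_\star\in\cF$, then $f_\star\in\cI$. If in addition Assumption~\ref{ass:F} holds, then every version in $\cF$ belongs to $\cI$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first equality in~\eqref{eq:minimax} is Theorem~15 of \citet{gnecco2023}, whose statement likewise takes the BCF to be an element of $\cI$. Part~(i) below recovers their Corollary~16, which says that the BCF is the most predictive invariant function. Part~(ii) gives a guarantee in which Assumption~\ref{ass:het} no longer appears.

\begin{corollary}\label{cor:main}
In Setting~\ref{set:model}, let $\tilde f\in\cI$ be a version of the BCF.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:het}, $\risk(P_\train,\tilde f)=\inf_{f\in\cI}\risk(P_\train,f)$.
\item[(ii)] If $\cQ$ contains a sequence $(Q_k)_{k\in\N}$ as in Proposition~\ref{prop:het}, or if it contains all point masses, then~\eqref{eq:main} and~\eqref{eq:minimax} hold.
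\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. We end the section by showing that~\eqref{eq:minimax} cannot be claimed for arbitrary versions in $\cF$ when $f_\star\notin\cF$.

\begin{example}[The choice of version matters]
Let $U$ be uniform on $\{-1,1\}$, $X=(Z,U)$ and $Y=U$, so that $f_0=0$, $f_\star(x)=x_2$ and $\sigma^2=0$. Let $\cQ$ consist of all distributions on $\R$, with $Z$ uniform on $\{-1,1\}$ during training. Then $\tilde f(x)\coloneqq x_2+x_1^2-1$ is a version of the BCF, and Assumptions~\ref{ass:F} and~\ref{ass:het} hold with $\cF=\{0,\tilde f\}$. The worst-case risk of $\tilde f$ is infinite, while that of the zero function is one.
\end{example}

\section{Conclusion and Future Work}

The worst-case optimality of the BCF rests on two elementary inequalities. The first bounds the advantage of any competitor by $\Delta(P)$. The second bounds $\Delta(P)$ by the sensitivity of the shift distribution to translations. Together they give the guarantee of \citet{gnecco2023} under diffuse shifts for all noise distributions with $\E[U^2]<\infty$.

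Both inequalities hold for each fixed shift distribution, so they also bound how far the BCF can be from optimal when the shifts have limited strength. It would be useful to know whether such a bound can be estimated from training data, and whether an equally short argument exists for losses other than the squared error.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:risk}}\label{app:risk}

\begin{proof}
By~\eqref{eq:W}, the residual $Y-f_\star(X)=U-m(R^\top V)=\xi$ is a fixed function of $(U,V)$. Hence $f_\star$ is invariant and $\risk(P,f_\star)=\sigma^2$.

By independence, $\gamma_0(V)=\E_P[U\mid V,Z]$. Since $X$ is a function of $(V,Z)$ and $W$ is a function of $X$, the tower property gives
\[
\E_P[\gamma_0(V)\mid X]-\E_P[\gamma_0(V)\mid W]=\E_P[U\mid X]-m(W)=\E_P[\xi\mid X]\eqqcolon e(X).
\]
Together with Jensen's inequality, this proves~\eqref{eq:delta}.

Put $g\coloneqq f-f_\star$, so that $Y-f(X)=\xi-g(X)$. Conditionally on $X$, the value $g(X)$ is a constant and $\xi$ almost surely has a finite second moment. Completing the square,
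\[
\E_P\big[(\xi-g(X))^2\mid X\big]=\E_P[\xi^2\mid X]-e(X)^2+\big(g(X)-e(X)\big)^2.
\]
Dropping the last term and taking expectations yields $\risk(P,f)\ge\sigma^2-\Delta(P)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:het}}\label{app:het}

\begin{proof}
Take $Z\sim Q$ independent of the two draws from Section~\ref{sec:het}, and put $X\coloneqq M_0Z+V$, $D\coloneqq U-U'$, $e(X)\coloneqq\E[\xi\mid X]$ and $\Delta\coloneqq\Delta(P_Q)$. Both $D$ and $e(X)$ are square integrable. By conditional independence, $\E[D\mid U,V,Z]=U-m(W)=\xi$. Using~\eqref{eq:delta} and then integrating out $Z$, we get
\[
\Delta=\E[\xi\,e(X)]=\E[D\,e(X)]=\E\Big[\int D\,e\dd\mu_V\Big].
\]
Exchanging the two draws gives $\Delta=-\E[\int D\,e\dd\mu_{V'}]$. We add the two identities and use $|De|\le(D^2+e^2)/2$. The variation measure $|\mu_V-\mu_{V'}|$ has total mass $2\tv(\mu_V,\mu_{V'})$ and is at most $\mu_V+\mu_{V'}$, so\footnote{The map $(v,v')\mapsto2\tv(\mu_v,\mu_{v'})$ is measurable. It is the supremum, over continuous $h$ with $|h|\le1$, of the continuous maps $(v,v')\mapsto\E[h(M_0Z+v)-h(M_0Z+v')]$, and is therefore lower semicontinuous.}
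\[
2\Delta=\E\Big[\int D\,e\dd(\mu_V-\mu_{V'})\Big]
\le\E\big[D^2\,\tv(\mu_V,\mu_{V'})\big]+\frac12\,\E\Big[\int e^2\dd(\mu_V+\mu_{V'})\Big].
\]
The last term equals $\E[e(X)^2]=\Delta<\infty$. Subtracting it proves~\eqref{eq:pair}.

Now let $Q=Q_k$, and let $\varphi$ be the density of $Z_1$. Since $R^\top(V-V')=0$, equation~\eqref{eq:W} gives $V-V'=M_0T$, where $T\coloneqq M_0^\dagger(V-V')$ and $M_0^\dagger$ is the Moore--Penrose inverse. For fixed $(V,V')$, the map $z\mapsto kM_0z+V'$ sends the distributions with densities $\varphi(\cdot-T/k)$ and $\varphi$ to $\mu_V$ and $\mu_{V'}$, respectively. Applying a map cannot increase the total variation distance, so
\[
\tv(\mu_V,\mu_{V'})\le\frac12\int|\varphi(z-T/k)-\varphi(z)|\dd z\longrightarrow0\qquad(k\to\infty),
\]
by continuity of translation in $L^1(\R^r)$. The distribution of $(U,V,U',V')$ does not depend on $k$, and the integrand in~\eqref{eq:pair} is at most $D^2$. Dominated convergence gives $\Delta(P_{Q_k})\to0$. The last claim is the case $Z_1\sim N(0,I_r)$.
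\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Taking the supremum over $P\in\cP$ in~\eqref{eq:risk} and using Assumption~\ref{ass:het} gives~\eqref{eq:main}. A version $\tilde f\in\cI$ has risk $\sigma^2$ under $P_\train$, and hence under every $P\in\cP$. It thus attains the lower bound in~\eqref{eq:main} within $\cF$, which is~\eqref{eq:minimax}. Finally, $f_\star$ is invariant by Proposition~\ref{prop:risk}. If $f_\star\in\cF$ and Assumption~\ref{ass:F} holds, every version in $\cF$ agrees with $f_\star$ almost surely under every $P\in\cP$, and so is invariant too.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
(i) The training risk of an invariant function equals its worst-case risk. By~\eqref{eq:main}, this is at least $\sigma^2=\risk(P_\train,\tilde f)$.

(ii) In the first case, combine Proposition~\ref{prop:het} with Theorem~\ref{thm:main}. In the second, let $Q_k\coloneqq N(0,k^2I_r)$. Propositions~\ref{prop:risk} and~\ref{prop:het} do not require $Q_k\in\cQ$. Together with Tonelli's theorem, they give for every $f$
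\[
\sup_{P\in\cP}\risk(P,f)\ge\int\risk(P_{\delta_z},f)\dd Q_k(z)=\risk(P_{Q_k},f)\ge\sigma^2-\Delta(P_{Q_k})\longrightarrow\sigma^2.
\]
This proves~\eqref{eq:main}, and~\eqref{eq:minimax} follows as in Appendix~\ref{app:main}.
\end{proof}

\end{document}
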